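# Optimal Edge Sampling for Accelerated Decentralized Optimization with Local Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the edges of a network should be sampled when a sum of smooth and strongly convex functions is minimized through independent pairwise exchanges. We show that on every connected graph, the best sampling distribution needs $\Theta(\mathcal M^2\sqrt{\bar\kappa}\ln\epsilon^{-1})$ exchanges in the worst case, with universal constants. Here $\bar\kappa$ is the average smoothness divided by the average strong convexity, and $\mathcal M$ is a majorizing-measure functional of the graph. The lower bound holds for all black-box algorithms. The upper bound is attained by ESDACD (Hendrikx et al., 2018) once strong convexity is redistributed among the nodes. On the two-dimensional grid with $n$ nodes, the network factor drops from $n^{3/2}$ to $n\ln^2 n$, which is optimal even when all nodes have the same smoothness. In higher dimensions it drops to $n$. On graphs of bounded degree, the same parameters also give the optimal execution time. If only the probabilities and the edge weights of ESDACD are tuned, its best guarantee on the two-dimensional grid is of order $n^{5/4}$.

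## 1. Introduction

When the data of a learning problem is spread over a network, training amounts to minimizing $\sum_{i=1}^n f_i$, where $f_i$ is known only to node $i$. Randomized gossip (Boyd et al., 2006) is a simple way to organize the communications. At each iteration, one edge is drawn from a fixed distribution $p$, independently of the past, and its endpoints exchange messages. The number of iterations is then the communication cost.

Hendrikx et al. (2018) brought Nesterov acceleration to this model with ESDACD, which runs accelerated coordinate descent (Nesterov and Stich, 2017) on the dual problem. On the two-dimensional grid its complexity scales as $n^{3/2}$, like that of geographic gossip (Dimakis et al., 2006). Later algorithms dispense with the iteration counter (Even et al., 2021) and with the dual oracle (Nabli and Oyallon, 2023), and keep the factor $n^{3/2}$. This exponent looks unavoidable, since information travels $\sqrt n$ hops and waits about $n$ iterations at each of them.

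ESDACD has two free parameters per edge, a probability $p_e$ and a weight $\mu_e$, which were proposed as a way of adapting to heterogeneous delays and functions. In this paper, we ask what is the best that such tuning can achieve on a given graph. For standard gossip, the best $p$ solves a semidefinite program (Boyd et al., 2006). Non-uniform sampling then helps on graphs with bottlenecks (Can et al., 2022), but gains only a constant factor on grids. We show that with acceleration it gains a polynomial factor even on grids, by favoring a hierarchy of paths. We determine the optimal complexity on every graph, over all distributions and all black-box algorithms. To the best of our knowledge, neither this characterization nor any guarantee below $n^{1+1/d}$ on $d$-dimensional grids was known for independently sampled edges.

Linear or nearly linear message counts are known when communications are *coordinated*. Examples are path averaging (Bénézit et al., 2010), multiscale gossip (Tsianos and Rabbat, 2013) and master-worker gradient descent on a spanning tree (Scaman et al., 2017). Our results measure the price of sampling edges independently: compared with the master-worker method, it is a factor $\mathcal M^2/n$.

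We build on several existing ideas. Moving quadratic terms between nodes is used by Scaman et al. (2017) to equalize strong convexity, whereas we use it to create imbalance. Our hard functions are those of Arjevani and Shamir (2015) and Scaman et al. (2017). Choosing $p$ leads to the budget radius problem, which Ben-Moshe et al. (2014) solve on trees. That problem is related to branched transport (Gilbert, 1967; Wolansky, 2019), and our hierarchy of centers is in the spirit of Guha et al. (2001). Majorizing measures come from the theory of stochastic processes (Fernique, 1975; Talagrand, 1990). The main new step is to show that they govern the speed at which information spreads under the best sampling distribution.

## 2. Model

The network is a connected graph $\mathcal G=(V,E)$ with $n\ge2$ nodes, diameter $D$ and maximum degree $d_{\max}$. We write $B(i,r)=\{j:\operatorname{dist}(i,j)\le r\}$ for its balls. Node $i$ holds a function $f_i$ on a Hilbert space, which is $L_i$-smooth and $\sigma_i$-strongly convex with $0<\sigma_i\le L_i$. The minimizer of $\sum_i f_i$ is $x^*$, and
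$$\bar\kappa=\frac{\sum_i L_i}{\sum_i\sigma_i}\ \le\ \kappa_l=\frac{\max_i L_i}{\min_i\sigma_i}.$$

A *sampling distribution* is a probability $p$ on $E$ whose support connects all nodes. We write $p_i=\sum_{e\ni i}p_e$, so that $\sum_ip_i=2$. At each iteration $t=1,2,\dots$, an edge is drawn independently from $p$.

We adapt the black-box model of Scaman et al. (2017). Each node has a memory, which is a linear subspace initially equal to $\{0\}$. When an edge is drawn, the memories of both endpoints are replaced by their sum. Before the first iteration and after each one, node $i$ may perform finitely many local computations. Each of them adds to its memory a vector
$$\nabla f_i(x)\qquad\text{or}\qquad\nabla\big(f_i+\tfrac a2\|\cdot\|^2\big)^*(x),$$
where $x$ is in its memory, $a>-\sigma_i$, and $^*$ denotes the Fenchel conjugate. This covers gradients, dual gradients and proximal steps. The output $x_{i,t}$ is any vector in the memory of node $i$. Nodes may know the graph, the constants $L_i,\sigma_i$ and the whole sequence of edges.

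For nonempty sets of nodes $X$ and $Y$, we define the *passage time* $T(X,Y)$ as follows. Initially the nodes of $X$ are informed. Whenever the sampled edge has an informed endpoint, both endpoints become informed. Then $T(X,Y)$ is the first iteration at which $Y$ contains an informed node.

## 3. Algorithm

We first tune ESDACD for a distribution supported on a spanning tree, and then choose the tree and the distribution. Section 4 shows that restricting to trees loses only a constant factor.

### 3.1. Problem derivation

Let $p$ be supported on a spanning tree with root $o$. For a tree edge $e$, let $V_e$ be the set of nodes that $e$ separates from $o$, and let $L(V_e)=\sum_{i\in V_e}L_i$. Define
$$h_i=\sum_{e:\,i\in V_e}\frac1{p_e},\qquad H=\max_i h_i.$$
Thus $h_i$ is the expected passage time from $i$ to the root.

The step size of ESDACD along an edge is limited by the strong convexity at its endpoints, so an edge that serves many nodes needs strongly convex endpoints. We therefore replace $f_i$ by
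$$g_i=f_i+\frac{s_i-\sigma_i}{2}\|\cdot\|^2,\qquad s_i=\frac1{\bar\kappa}\left[L_i\Big(1-\frac{h_i}{2H}\Big)+\sum_{e\ni i}\frac{L(V_e)}{4Hp_e}\right],\tag{1}$$
where the sum is over tree edges.

Formula (1) can be read as follows. Node $j$ starts with a share $L_j/\bar\kappa$ of the total strong convexity. For each edge $e$ on its path to the root, it gives a fraction $1/(4Hp_e)$ of this share to each endpoint of $e$, and it keeps the rest. Hence $\sum_is_i=\sum_i\sigma_i$, so $\sum_ig_i=\sum_if_i$ and the problem is unchanged.

Following Hendrikx et al. (2018), we minimize the dual function
$$\Phi(\lambda)=\sum_ig_i^*\big((A\lambda)_i\big),$$
which has one block $\lambda_e$ per tree edge. For an edge $e$ from a child $i$ to its parent $j$, the corresponding column of $A$ is $\mu_e(\mathbf 1_i-\mathbf 1_j)$. We choose $\mu_e^2=p_eL(V_e)$.

### 3.2. Formal algorithm

With these parameters, ESDACD takes the following form in node variables.

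> **Algorithm 1.** Set $\theta=1/(4H\sqrt{\bar\kappa})$, and $u_k=v_k=0$ for all nodes $k$. At each iteration:
>
> 1. Every node sets $u_k\leftarrow(u_k+\theta v_k)/(1+\theta)$, and then $v_k\leftarrow(1-\theta)v_k+\theta u_k$.
> 2. Draw $e=(i,j)$ from $p$. Nodes $i$ and $j$ exchange dual gradients and form $\delta=\nabla g_i^*(u_i)-\nabla g_j^*(u_j)$.
> 3. Subtract $\frac{s_is_j}{s_i+s_j}\delta$ from $u_i$ and add it to $u_j$.
> 4. Subtract $\frac{L(V_e)}{2\sqrt{\bar\kappa}}\delta$ from $v_i$ and add it to $v_j$.
>
> The output of node $k$ is $x_{k,t}=\nabla g_k^*(u_k)$.

Step 1 is a fixed linear map. As in the original algorithm, an idle node can postpone it and apply the appropriate power at its next activation, using a common seed to count iterations.

**Theorem 1.** *Algorithm 1 satisfies, for all $t\geq 0$,*
$$\sum_iL_i\,\mathbb E\|x_{i,t}-x^*\|^2\le8\bar\kappa^2\Big(1-\frac1{4H\sqrt{\bar\kappa}}\Big)^t\sum_i\frac{\|\nabla f_i(x^*)-\sigma_ix^*\|^2}{L_i}.$$

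The proof is in Appendix A. The network enters the bound only through $H$, so it remains to make $H$ small.

### 3.3. Communication schedule

For a probability $\nu$ on $V$, define
$$I_\nu(i)=\sum_{r=0}^{D-1}\frac1{\sqrt{\nu(B(i,r))}},\qquad\mathcal M=\min_\nu\max_{i\in V}I_\nu(i).\tag{2}$$
This is a convex minimization problem. Its value satisfies
$$\sum_{r=0}^{D-1}\sqrt{\frac n{\max_i|B(i,r)|}}\ \le\ \mathcal M\ \le\ \max_i\sum_{r=0}^{D-1}\sqrt{\frac n{|B(i,r)|}}.\tag{3}$$
The upper bound comes from the uniform measure. For the lower bound, average $I_\nu(i)$ over $i$, and use Jensen's inequality with $\sum_i\nu(B(i,r))\le\max_i|B(i,r)|$. In particular, $\max(n,D^2)\le\mathcal M^2\le4nD$.

**Theorem 2.** *Every connected graph has a rooted spanning tree and a distribution $p$ supported on it such that*
$$H\le1014\,\mathcal M^2\qquad\text{and}\qquad H\max_ep_e\le130\,D.$$

The proof, in Appendix B, is a greedy construction that depends only on the graph.

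The idea is easiest to see on the two-dimensional grid. Join each node whose coordinates are multiples of $2^k$ to a nearby node whose coordinates are multiples of $2^{k+1}$, and give rate $2^k$ to the edges of this path. Each level has total rate $O(n)$, and the inverse rates along one of its paths sum to $O(1)$. There are $O(\ln n)$ levels, so $H=O(n\ln^2n)$ after normalization.

## 4. Performances

### 4.1. Optimal number of iterations

A distribution with many cycles lets information race along parallel routes, and the fastest route can be much faster than any fixed one. The next theorem shows that this cannot improve on the tree of Theorem 2 by more than a constant factor.

**Theorem 3.** *For every connected graph and every sampling distribution, there are two nodes $a,b$ with $\mathbb E\,T(a,b)\ge(\mathcal M/52)^2$. Moreover, for every $\kappa\ge4$ there are quadratic functions on $\ell^2$ with $\bar\kappa=\kappa$ on which every black-box algorithm satisfies, for all $i$ and $t$,*
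$$\mathbb E\|x_{i,t}-x^*\|^2\ge\exp\left(-\frac6{\sqrt\kappa}\Big(1+\frac{52^2\,t}{\mathcal M^2}\Big)\right)\|x^*\|^2>0.$$

The proof is in Appendix C. Its key observation is that a route through a node $u$ uses two edges at $u$. It therefore pays at least the *second* smallest waiting time at $u$, whose inverse has expectation $O(p_u)$. The inverse of the smallest waiting time, in contrast, has infinite expectation.

Let $N(\mathcal G,\kappa)$ be the infimum of the numbers $N$ with the following property: for some distribution $p$ and some black-box algorithm, $\max_i\mathbb E\|x_{i,t}-x^*\|^2=O(\exp(-t/N))$ on every problem with $\bar\kappa\le\kappa$. Theorems 1, 2 and 3 give our main result.

**Corollary 1.** *There are universal constants $c,C>0$ such that, for every connected graph and every $\kappa\ge4$,*
$$c\,\mathcal M^2\sqrt\kappa\ \le\ N(\mathcal G,\kappa)\ \le\ C\,\mathcal M^2\sqrt\kappa.$$

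In this statement, $p$ is chosen before the functions, and the hard functions have unequal smoothness constants. Section 4.3 proves the same lower bound on the two-dimensional grid when the constants are equal and known in advance.

### 4.2. Execution time

Sampling some edges very often could slow the network down, since a node performs one update at a time. We use the time model of Hendrikx et al. (2018): an update starts when both endpoints have finished their earlier updates, and lasts at most $\tau$.

**Corollary 2.** *With the distribution of Theorem 2 and $\epsilon\le1/2$, Algorithm 1 performs $t=\lceil\theta^{-1}\ln\epsilon^{-1}\rceil$ iterations in expected time $O(\tau d_{\max}D\sqrt{\bar\kappa}\ln\epsilon^{-1})$.*

*Proof.* We use a non-asymptotic form of Theorem 2 of Hendrikx et al. (2018). Let $C_i$ be the time at which node $i$ finishes the updates drawn so far, and let $Z=\sum_i2^{C_i/\tau}$. Drawing $(i,j)$ increases $Z$ by at most $3(2^{C_i/\tau}+2^{C_j/\tau})$. Hence $\mathbb EZ\le n(1+3\max_ip_i)^t$ after $t$ iterations, and Jensen's inequality gives
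$$\mathbb E\max_iC_i\le\tau\big(\log_2n+5t\max_ip_i\big).$$
We conclude with $\max_ip_i\le130\,d_{\max}D/H$ and $\log_2n\le d_{\max}D$. ∎

Scaman et al. (2017, Corollary 1) prove that time $\Omega(\tau D\sqrt{\kappa}\ln\epsilon^{-1})$ is necessary when a message takes time $\tau$, using functions for which $\bar\kappa=\kappa$. If degrees are bounded and computations are no slower than communications, a single distribution is thus optimal for both iterations and time.

### 4.3. Grids and distributed average consensus

Consider the grid $\{0,\dots,m-1\}^d$, with $m\ge4$ and $n=m^d$. Constants hidden by $\asymp$ and $\gtrsim$ may depend on $d$. All balls satisfy $|B(i,r)|\asymp\min(r+1,m)^d$, so (3) gives
$$\mathcal M^2\asymp n\Big(\sum_{r=1}^mr^{-d/2}\Big)^2.$$
This is of order $n^2$ for $d=1$, $n\ln^2n$ for $d=2$, and $n$ for $d\ge3$.

Average consensus corresponds to $f_i(x)=\frac12(x-c_i)^2$, with minimizer $\bar c=\frac1n\sum_i c_i$. By Theorems 1 and 2, on any graph, $O(\mathcal M^2\ln(8/\epsilon))$ iterations ensure
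$$\sum_i\mathbb E(x_{i,t}-\bar c)^2\le\epsilon\sum_ic_i^2.\tag{4}$$

**Theorem 4.** *There is a universal $c>0$ such that the following holds for every sampling distribution on the two-dimensional grid.*

*(a) For every $\kappa\ge16$, there are functions on $\ell^2$, all $\frac1n$-strongly convex and $\frac\kappa n$-smooth, on which every black-box algorithm satisfies, for all $i$ and $t$,*
$$\mathbb E\|x_{i,t}-x^*\|^2\ge\exp\left(-\frac{12}{\sqrt\kappa}\Big(1+\frac t{c\,n\ln^2n}\Big)\right)\|x^*\|^2>0.$$

*(b) Any algorithm, black-box or not, that communicates only along the sampled edges and guarantees (4) with $\epsilon=1/50$ for all inputs has $t\ge c\,n\ln^2n$.*

The proof is in Appendix D.1. Averaging to a fixed small precision therefore takes $\Theta(n\ln^2n)$ iterations under the best distribution. The classical lower bound on passage times by effective resistances (Lyons et al., 1999) cannot give this, since all resistances are $O(n\ln n)$ when the conductances $p_e$ are uniform.

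### 4.4. Comparison to earlier guarantees

Let $\lambda_p$ be the spectral gap of the Laplacian with weights $p$, and let $R_p$ be the largest effective resistance of an edge. The network factor is $1/\lambda_p$ for standard gossip. It is $\sqrt{R_p/\lambda_p}$ for the accelerated gossip of Even et al. (2021) and for DADAO (Nabli and Oyallon, 2023).

On a grid, testing with the first coordinate gives $\lambda_p\le12/(n(m^2-1))$, and Foster's identity gives $R_p\ge n-1$. No choice of $p$ therefore improves the order of these guarantees over uniform sampling.

ESDACD is different because its weights need not equal its probabilities. Suppose that all $L_i$ are equal, all $\sigma_i$ are equal, and the shift (1) is not used. Let $W$ be the Laplacian with weights $w_e=\mu_e^2$, with spectral gap $\lambda_2(W)$ and effective resistances $R_e$. The rate guaranteed by Hendrikx et al. (2018, Theorem 1) is
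$$\theta(p,\mu)=\sqrt{\frac{\lambda_2(W)}{2\kappa_l}}\ \min_{e:\,w_e>0}\frac{p_e}{w_e\sqrt{R_e}}.\tag{5}$$

**Theorem 5.** *On the $d$-dimensional grid,*
$$\inf_{p,\mu}\frac1{\theta(p,\mu)}\asymp\sqrt{\kappa_l}\ n\Big(\sum_{r=1}^mr^{-d/3}\Big)^{3/2}.$$

The proof is in Appendix D.2. Tuning $p$ and $\mu$ alone gains a polynomial factor when $d\ge2$, and the shift gives a further gain exactly in dimensions 2 and 3. The table lists the resulting network factors.

| Method | $d=1$ | $d=2$ | $d=3$ | $d\ge4$ |
|---|---|---|---|---|
| Standard gossip, best $p$ | $n^3$ | $n^2$ | $n^{5/3}$ | $n^{1+2/d}$ |
| Uniform ESDACD; accelerated gossip or DADAO with best $p$ | $n^2$ | $n^{3/2}$ | $n^{4/3}$ | $n^{1+1/d}$ |
| ESDACD, best $p$ and $\mu$ (Theorem 5) | $n^2$ | $n^{5/4}$ | $n\ln^{3/2}n$ | $n$ |
| Algorithm 1 and lower bound (Corollary 1) | $n^2$ | $n\ln^2n$ | $n$ | $n$ |

## 5. Conclusion

We determined, up to universal constants and on every graph, the number of independently sampled exchanges needed for smooth and strongly convex optimization. ESDACD attains it after its probabilities, its weights and the location of strong convexity are tuned.

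The construction requires knowing the graph and relies on a spanning tree, so it gives up the tolerance of uniform gossip to link failures. It also uses a dual oracle. We have not optimized the constants or evaluated the method numerically. Determining the optimal complexity on every graph when all smoothness constants are equal remains open.

## Appendix A. Detailed rate proof

The following lemma is the estimate of Nesterov and Stich (2017) used by Hendrikx et al. (2018). We include its proof to fix the constants. Let $U_e$ be the projection on block $e$.

**Lemma 1.** *Let $\Phi$ be $\sigma_A$-strongly convex with minimizer $\lambda^*$, and $M_e$-smooth along block $e$, where $M_e\le S^2p_e^2$. Let $\theta=\sqrt{\sigma_A}/S\le1$. Given $u,v$, draw $e$ from $p$ and set*
$$y=\frac{u+\theta v}{1+\theta},\qquad u^+=y-\frac{U_e\nabla\Phi(y)}{M_e},\qquad v^+=(1-\theta)v+\theta y-\frac{\theta\,U_e\nabla\Phi(y)}{\sigma_Ap_e}.$$
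*Then $\Psi(u,v)=\Phi(u)-\Phi(\lambda^*)+\frac{\sigma_A}2\|v-\lambda^*\|^2$ satisfies $\mathbb E\Psi(u^+,v^+)\le(1-\theta)\Psi(u,v)$.*

*Proof.* Write $G=\nabla\Phi(y)$ and $w=(1-\theta)v+\theta y$. Block smoothness and an expansion of the square give
$$\mathbb E\Psi(u^+,v^+)\le\Phi(y)-\Phi(\lambda^*)+\frac{\sigma_A}2\|w-\lambda^*\|^2-\theta\langle G,w-\lambda^*\rangle+\sum_e\Big(\frac1{2S^2p_e}-\frac{p_e}{2M_e}\Big)\|G_e\|^2.$$
The last sum is nonpositive. Since $\theta(w-y)=(1-\theta)(y-u)$,
$$\begin{aligned}-\theta\langle G,w-\lambda^*\rangle&=\theta\langle G,\lambda^*-y\rangle+(1-\theta)\langle G,u-y\rangle\\&\le\theta\Phi(\lambda^*)+(1-\theta)\Phi(u)-\Phi(y)-\frac{\theta\sigma_A}2\|y-\lambda^*\|^2.\end{aligned}$$
We conclude with $\|w-\lambda^*\|^2\le(1-\theta)\|v-\lambda^*\|^2+\theta\|y-\lambda^*\|^2$. ∎

*Proof of Theorem 1.* The function $g_i$ is $s_i$-strongly convex and $(L_i+s_i)$-smooth. Hence $g_i^*$ is $s_i^{-1}$-smooth and $(L_i+s_i)^{-1}$-strongly convex.

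*Smoothness.* By (1), both endpoints of $e=(i,j)$ satisfy $s_i,s_j\ge L(V_e)/(4\bar\kappa Hp_e)$. Therefore
$$M_e=\mu_e^2(s_i^{-1}+s_j^{-1})\le8\bar\kappa Hp_e^2,$$
and we take $S^2=8\bar\kappa H$.

*Strong convexity.* The path from a node outside $V_e$ to the root does not meet $V_e$. The nodes of $V_e$ thus receive strong convexity only from the shares of nodes in $V_e$, and $\sum_{i\in V_e}s_i\le L(V_e)/\bar\kappa\le L(V_e)$.

Let $z=A\lambda$, so that $\mu_e\lambda_e=\sum_{i\in V_e}z_i$. The Cauchy–Schwarz inequality gives
$$p_eL(V_e)\|\lambda_e\|^2\le2L(V_e)\sum_{i\in V_e}\frac{\|z_i\|^2}{L_i+s_i}.$$
Dividing by $p_eL(V_e)$ and summing over $e$ yields $\|\lambda\|^2\le2H\sum_i\|z_i\|^2/(L_i+s_i)$. We may therefore take $\sigma_A=1/(2H)$, and then $\theta=1/(4H\sqrt{\bar\kappa})$. Multiplying the iteration of Lemma 1 by $A$ gives Algorithm 1.

*Primal error.* Let $z_i^*=\nabla g_i(x^*)$. These vectors sum to zero and satisfy $\nabla g_i^*(z_i^*)=x^*$, so $z^*=A\lambda^*$. For $z=A\lambda$, the gap $\Phi(\lambda)-\Phi(\lambda^*)$ is the sum of the Bregman divergences of the $g_i^*$ between $z_i$ and $z_i^*$, because the linear terms cancel. Smoothness of $g_i^*$ then gives
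$$\sum_i\frac{s_i}2\|\nabla g_i^*(z_i)-x^*\|^2\le\Phi(\lambda)-\Phi(\lambda^*)\le\sum_i\frac{\|z_i-z_i^*\|^2}{2s_i}.$$
Strong convexity gives $\Psi(0,0)\le2(\Phi(0)-\Phi(\lambda^*))$. By Lemma 1,
$$\sum_is_i\,\mathbb E\|x_{i,t}-x^*\|^2\le2(1-\theta)^t\sum_i\frac{\|z_i^*\|^2}{s_i}.$$
Write $z_i^*=b_i+s_ix^*$, where $b_i=\nabla f_i(x^*)-\sigma_ix^*$. Since $\sum_ib_i=-(\sum_is_i)x^*$, the last sum equals $\sum_i\|b_i\|^2/s_i-(\sum_is_i)\|x^*\|^2$. The theorem follows from $s_i\ge L_i/(2\bar\kappa)$. ∎

## Appendix B. Detailed construction of the schedule

We prove Theorem 2. Let $\nu$ attain the minimum in (2), which forces $\nu_i>0$ for all $i$. For integers $k\ge0$, let
$$r_k(i)=\min\{r\ge0:\nu(B(i,r))\ge25^{-k}\}.$$
This radius is 1-Lipschitz in $i$, nonincreasing in $k$, and zero for large $k$. It counts the integers $r\ge0$ with $5^k<\nu(B(i,r))^{-1/2}$, so
$$\sum_{k\ge0}5^kr_k(i)\le\frac54I_\nu(i)\le\frac54\mathcal M.\tag{6}$$

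**Centers.** For each $k$, scan the nodes by nondecreasing $r_k$. Accept a node $c$ unless an already accepted node lies within distance $2r_k(c)$ of it. Let $N_k$ be the set of accepted nodes. It has three properties.

1. Every node $i$ has a center $\pi_k(i)\in N_k$ within distance $2r_k(i)$, scanned no later than $i$.
2. The balls $B(c,r_k(c))$ for $c\in N_k$ are disjoint, and each has mass at least $25^{-k}$.
3. If $k\ge1$, $c\in N_k$ and $u\in B(c,r_k(c))$, then $r_{k-1}(c)\le3r_{k-1}(u)$.

The first two follow from the acceptance rule. For the third, suppose that $r_k(u)<r_k(c)/2$. Then $\pi_k(u)$ is accepted before $c$ and lies within distance $2r_k(c)$ of $c$, which is impossible. Hence
$$r_{k-1}(c)\le r_{k-1}(u)+r_k(c)\le r_{k-1}(u)+2r_k(u)\le3r_{k-1}(u).$$

**Paths.** Let $k_0\ge0$ satisfy $\mathcal M/(5D)<5^{k_0}\le\mathcal M/D$. Choose $K>k_0$ such that $r_K\equiv0$, so that $N_K=V$. Fix any root $o$.

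For $k_0<k\le K$, join each $c\in N_k$ to $\pi_{k-1}(c)$ by a shortest path, and give this path the rate $5^{-k}$. Join each $c\in N_{k_0}$ to $o$ by a shortest path of rate $5^{-k_0}$. Let $q_e$ be the largest rate of a path through $e$, or zero if there is none. Then $q_e\le5D/\mathcal M$.

**Total rate.** By the three properties, level $k>k_0$ contributes to $\sum_eq_e$ at most
$$\sum_{c\in N_k}2r_{k-1}(c)\,5^{-k}\le2\cdot5^k\sum_{c\in N_k}\nu\big(B(c,r_k(c))\big)\,r_{k-1}(c)\le6\cdot5^k\sum_u\nu_ur_{k-1}(u).$$
By (6), these contributions sum to at most $37.5\,\mathcal M$. Level $k_0$ has at most $25^{k_0}$ centers, so it contributes at most $5^{k_0}D\le\mathcal M$. Thus $\sum_eq_e\le39\mathcal M$.

**Distance to the root.** Starting from a node $i$, define $i_K=i$ and $i_{k-1}=\pi_{k-1}(i_k)$. The lengths $\ell_k=\operatorname{dist}(i_k,i_{k-1})$ satisfy
$$\ell_k\le2r_{k-1}(i_k)\le2r_{k-1}(i)+2\sum_{j>k}\ell_j.$$
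Let $Z=\sum_{k=k_0+1}^K5^k\ell_k$. By (6) and $\sum_{k<j}5^k\le5^j/4$, we have $Z\le12.5\,\mathcal M+Z/2$, so $Z\le25\mathcal M$. The last path adds at most $5^{k_0}D\le\mathcal M$. Every node is therefore within distance $26\mathcal M$ of $o$ for the edge lengths $1/q_e$.

Take a shortest-path tree from $o$ for these lengths. Let $Q\le39\mathcal M$ be its total rate, and set $p_e=q_e/Q$ on its edges. Then $H\le26\mathcal MQ\le1014\mathcal M^2$ and $Hp_e\le26\mathcal Mq_e\le130D$. ∎

## Appendix C. Detailed lower bound proof

In sums weighted by $\nu_i$, nodes with $\nu_i=0$ are omitted. A *forest rooted at $X$* assigns a neighboring parent to each node outside $X$, in such a way that following parents always leads to $X$.

**Lemma 2.** *Let $\nu$ be a probability on $V$ and let $0<\alpha<1$. In a forest rooted at $X$, let $F_u$ be the mass of the strict descendants of $u$. Then*
$$\sum_{u\notin X}F_u^{1-\alpha}\ge(1-\alpha)\sum_i\nu_i\sum_{1\le k<\operatorname{dist}(i,X)}\nu(B(i,2k))^{-\alpha}.$$

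*Proof.* Let $G_{u,k}$ be the mass of the nodes lying between 1 and $k$ generations below $u$. By concavity,
$$F_u^{1-\alpha}\ge(1-\alpha)\sum_{k\ge1}(G_{u,k}-G_{u,k-1})\,G_{u,k}^{-\alpha},$$
where zero increments are omitted. Sum over $u\notin X$. Node $i$ contributes $\nu_iG_{u,k}^{-\alpha}$ to the double sum whenever its $k$-th ancestor $u$ is outside $X$, which holds for $1\le k<\operatorname{dist}(i,X)$. All nodes counted in this $G_{u,k}$ are within distance $2k$ of $i$, so $G_{u,k}\le\nu(B(i,2k))$. ∎

**Lemma 3.** *For every sampling distribution, nonempty set $X$ and probability $\nu$,*
$$\sum_i\nu_i\sum_{0\le r<\operatorname{dist}(i,X)}\nu(B(i,r))^{-1/2}\le13\sqrt{\bar T},\qquad\text{where }\bar T=\sum_i\nu_i\,\mathbb E\,T(X,i).$$

*Proof.* A node $i\notin X$ must be activated before it is informed, so $\mathbb E\,T(X,i)\ge1/p_i$. The terms with $r\le1$ thus contribute at most
$$2\sum_{i\notin X}\sqrt{\nu_i}\le2\Big(\sum_{i\notin X}\frac{\nu_i}{p_i}\Big)^{1/2}\Big(\sum_ip_i\Big)^{1/2}\le2\sqrt{2\bar T}.$$

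For the other terms, let iterations occur at the points of a Poisson process of rate 1. This preserves expected passage times. By memorylessness, the times at which nodes are informed are distributed as their distances $\rho_i$ to $X$ for independent exponential edge lengths $\xi_e$ of rates $p_e$. Consider the random forest of shortest paths to $X$. Grouping the radii $r\ge2$ by the value of $\lfloor r/2\rfloor$ and applying Lemma 2 with $\alpha=1/2$, we see that the remaining terms sum to at most $4\sum_{u\notin X}\sqrt{F_u}$, for every realization of the forest.

Let $\eta_u$ be the second smallest length among the edges at $u$, with $\eta_u=\infty$ if fewer than two are finite. If $u$ is an interior node of a path, the lengths of the two path edges at $u$ sum to at least $\eta_u$. Summing along the path of each node gives
$$\sum_{u\notin X,\ F_u>0}F_u\eta_u\le2\sum_i\nu_i\rho_i.$$
A union bound over pairs of edges gives $\mathbb P(\eta_u\le s)\le(p_us)^2/2$. Therefore
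$$\mathbb E\,\eta_u^{-1}\le\int_0^\infty\min\Big(1,\frac{p_u^2s^2}2\Big)\frac{ds}{s^2}=\sqrt2\,p_u.$$
By the Cauchy–Schwarz inequality,
$$\mathbb E\sum_{u\notin X}\sqrt{F_u}\le(2\bar T)^{1/2}\Big(\sqrt2\sum_up_u\Big)^{1/2}=2^{5/4}\sqrt{\bar T}.$$
Finally, $2\sqrt2+4\cdot2^{5/4}<13$. ∎

The next lemma provides a balanced measure, a standard device for majorizing measures (see Bednorz, 2015).

**Lemma 4.** *There is a probability $\nu$ such that $I_\nu(i)\ge\mathcal M$ for every node $i$.*

*Proof.* Let $\Gamma(\nu)=\sum_i\nu_iI_\nu(i)$. We have $\sqrt{\nu_i}\le\nu_iI_\nu(i)\le D\sqrt{\nu_i}$, so $\Gamma(\nu)\le D\sqrt n$. The continuous map $\nu\mapsto(\nu_iI_\nu(i)/\Gamma(\nu))_i$ therefore preserves the compact convex set of probabilities whose entries are all at least $1/(nD^2)$. By Brouwer's theorem it has a fixed point. At this point $I_\nu$ is constant, and its value is at least $\mathcal M$ by (2). ∎

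**Lemma 5.** *Let $X,Y$ be disjoint nonempty sets and let $T_*=\mathbb E\,T(X,Y)$. Then $\mathbb P(T(X,Y)\le t)\le t/T_*$. Moreover, for every $\kappa\ge4$ there are quadratic functions on $\ell^2$ with $\bar\kappa=\kappa$, $\sigma_i=\frac1n$ and $L_i\le\frac1n+\frac{\kappa-1}{2\min(|X|,|Y|)}$, on which every black-box algorithm satisfies*
$$\mathbb E\|x_{i,t}-x^*\|^2\ge\exp\left(-\frac6{\sqrt\kappa}\Big(1+\frac t{T_*}\Big)\right)\|x^*\|^2>0.$$

*Proof.* Set $S_0=0$. At time $S_k$, restart the information process from the source $X$ if $k$ is even and from $Y$ if $k$ is odd. Let $S_{k+1}$ be the time at which it reaches the other set, which we call the target. Reversing a finite sequence of edges shows that $T(X,Y)$ and $T(Y,X)$ have the same law. The increments of $(S_k)$ are thus i.i.d. with mean $T_*$.

Let $J_t=\max\{k:S_k\le t\}$. At time $t$ the informed set contains the current source, so the current passage ends after at most $T_*$ further iterations in expectation. Wald's identity gives $T_*\,\mathbb E(J_t+1)\le t+T_*$. Hence $\mathbb EJ_t\le t/T_*$, which proves the first claim.

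Let $\beta=(\kappa-1)/4$. For $x=(x_1,x_2,\dots)$, with the convention $x_0=1$, define
$$f_i(x)=\frac{\|x\|^2}{2n}+\frac{\beta\,\mathbb 1_{i\in X}}{2|X|}\sum_{k\ge0\text{ even}}(x_k-x_{k+1})^2+\frac{\beta\,\mathbb 1_{i\in Y}}{2|Y|}\sum_{k\text{ odd}}(x_k-x_{k+1})^2.$$
These functions have the stated constants, with $\bar\kappa=1+4\beta=\kappa$. The optimality equations $x_k+\beta(2x_k-x_{k-1}-x_{k+1})=0$ give $x_k^*=q^k$, where $q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$.

Let $\mathcal E_k$ be the span of the first $k$ coordinates. The Hessians are block diagonal, so local computations preserve $\mathcal E_k$ for odd $k$ at nodes of $X$, for even $k$ at nodes of $Y$, and for all $k$ elsewhere.

Suppose that all memories lie in $\mathcal E_k$ just after the exchange at time $S_k$, as they do initially for $k=0$. Until $S_{k+1}$, uninformed nodes are outside the source, so their memories stay in $\mathcal E_k$. Informed nodes are outside the target, so their memories stay in $\mathcal E_{k+1}$. By induction, $x_{i,t}\in\mathcal E_{J_t+1}$, and therefore
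$$\|x_{i,t}-x^*\|^2\ge q^{2(J_t+1)}\|x^*\|^2.$$
We conclude with Jensen's inequality and the bound $q^2\ge\exp(-6/\sqrt\kappa)$, valid for $\kappa\ge4$. ∎

*Proof of Theorem 3.* Take $\nu$ from Lemma 4, and two nodes at distance $D$. Every node is at distance at least $D/2$ from one of them. So for one of them, say $a$, the set $\{i:\operatorname{dist}(i,a)\ge D/2\}$ has mass at least $1/2$.

The terms of $I_\nu(i)$ are nonincreasing in $r$. For each $i$ in this set, those with $r<\operatorname{dist}(i,a)$ therefore sum to at least $\mathcal M/2$. Lemma 3 with $X=\{a\}$ gives $\mathcal M/4\le13\sqrt{\bar T}$, so some node $b$ has $\mathbb E\,T(a,b)\ge(\mathcal M/52)^2$. It remains to apply Lemma 5 to $\{a\}$ and $\{b\}$. ∎

## Appendix D. Detailed proofs for grids

Slice the grid according to the first coordinate. Let $X$ be the union of the first $\lfloor m/2\rfloor$ slices and $V'$ the union of the last $\lceil m/4\rceil$ slices. Then $|X|\ge n/3$, $|V'|\ge n/4$, and $\operatorname{dist}(i,X)>m/4$ for all $i\in V'$.

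### D.1. Proof of Theorem 4

We first construct a set $Y\subset V'$ such that
$$|Y|\ge n/8\qquad\text{and}\qquad\mathbb E\,T(X,Y)\gtrsim n\ln^2n.\tag{7}$$
Let $p'$ be the average of $p$ and the uniform distribution, and write $T'$ for its passage times. Then $p'_e\ge1/(4n)$ for every edge. We can sample from $p'$ by tossing a fair coin and drawing from $p$ on heads. Keeping only these draws shows that $\mathbb E\,T'(X,Y)\le2\,\mathbb E\,T(X,Y)$.

Sort the nodes of $V'$ by $\mathbb E\,T'(X,i)$. Let $U$ and $Y$ consist of the $\lceil|V'|/2\rceil$ nodes with the smallest and the largest values, respectively. The uniform measure $\nu$ on $U$ satisfies $\nu(B(i,r))\le8(2r+1)^2/n$. Lemma 3 then gives
$$\ell:=\min_{i\in Y}\mathbb E\,T'(X,i)\ge\frac n{8\cdot13^2}\Big(\sum_{0\le r\le m/4}\frac1{2r+1}\Big)^2\gtrsim n\ln^2n.$$

To pass from single nodes to the set $Y$, we use an exponential version of an argument of Aldous (2016). Fix $i\in Y$ and let $\psi(Z)=\mathbb E\,T'(Z,i)$, which is nonincreasing in the set $Z$. If a node $j$ is adjacent to $Z$, waiting for an edge that joins them shows that $\psi(Z)\le4n+\psi(Z\cup\{j\})$.

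Along the information process, each decrement of $\psi$ thus lies in $[0,4n]$. Its conditional mean is 1 until $i$ is informed, and 0 afterwards. On the event $T'(X,i)\le t$, the first $t$ decrements sum to $\psi(X)\ge\ell$. Since $\exp(z)\le1+2z$ on $[0,1]$, Markov's inequality gives
$$\mathbb P(T'(X,i)\le t)\le\exp\Big(\frac{2t-\ell}{4n}\Big).$$
A union bound yields $\mathbb P(T'(X,Y)\le\ell/4)\le n\exp(-\ell/(8n))$, which is at most $1/2$ for large $n$. This proves (7) for large $n$. For bounded $n$, it follows from $T(X,Y)\ge1$.

For (a), apply Lemma 5 with $\kappa/4$ in place of $\kappa$. Its functions satisfy $nL_i\le1+4(\kappa/4-1)\le\kappa$.

For (b), consider the two inputs $c_i=\pm\mathbb 1_{i\in X}$, whose means are $\pm|X|/n$. Let $t\le\frac12\mathbb E\,T(X,Y)$. By Lemma 5, with probability at least $1/2$ no node of $Y$ is informed at time $t$, and the outputs on $Y$ are then the same for both inputs. For one of the two inputs, the left side of (4) is therefore at least
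$$\frac12|Y|\Big(\frac{|X|}n\Big)^2\ge\frac{|X|}{48}=\frac1{48}\sum_ic_i^2.$$
So (4) fails for $\epsilon=1/50$. ∎

### D.2. Proof of Theorem 5

For fixed weights, (5) is maximized by $p_e\propto w_e\sqrt{R_e}$. This gives $1/\theta=\sqrt{2\kappa_l}\,\mathcal K(w)$, where
$$\mathcal K(w)=\frac{\sum_ew_e\sqrt{R_e}}{\sqrt{\lambda_2(W)}}.$$
Let $\Sigma=\sum_{r=1}^mr^{-d/3}$. We show that $\inf_w\mathcal K(w)\asymp n\Sigma^{3/2}$.

**Upper bound.** For $0\le k<\lceil\log_2m\rceil$, let $a_k=2^{k(1-d/3)}$, so that $\sum_ka_k\asymp\Sigma$. At most $2^dn2^{-kd}$ nodes have all their coordinates divisible by $2^k$. Join each of them to the node obtained by rounding its coordinates down to multiples of $2^{k+1}$, using a path with at most $d2^k$ edges. Add $2^{k(d+1)}/a_k$ to the weight of every edge of this path.

Since $w_eR_e\le1$ and the square root is subadditive,
$$\sum_ew_e\sqrt{R_e}\le\sum_e\sqrt{w_e}\le d2^dn\sum_ka_k.$$
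Successive roundings lead each node $i$ to the origin through one path $P_k(i)$ per level. For any function $\phi$ on the nodes, with increments $\nabla_e\phi$, the Cauchy–Schwarz inequality gives
$$(\phi_i-\phi_0)^2\le\Big(d\sum_ka_k\Big)\sum_k\frac{2^k}{a_k}\sum_{e\in P_k(i)}(\nabla_e\phi)^2.$$
Each path of level $k$ serves at most $2^{kd}$ nodes. Summing over $i$ shows that $\lambda_2(W)\ge1/(d\sum_ka_k)$. Hence $\mathcal K(w)=O(n\Sigma^{3/2})$.

**Lower bound.** Take any weights with connected support. Let $w_i=\sum_{e\ni i}w_e$ and $Z=\sum_i\sqrt{w_i}$. Every edge $e$ at $i$ has $R_e\ge1/w_i$, so $\sum_ew_e\sqrt{R_e}\ge Z/2$.

Set $\eta_i=w_i^{-1/4}$ and give the edge $(i,j)$ the length $\max(\eta_i,\eta_j)$. Let $\phi_i$ be the distance from $i$ to $X$ for these lengths, and let $\bar\phi$ be its average over the nodes. Then $\phi^TW\phi\le\sum_iw_i\eta_i^2=Z$. Since $\phi$ vanishes on $X$, we also have $\sum_i(\phi_i-\bar\phi)^2\ge n\bar\phi^2/3$. Therefore $\lambda_2(W)\le3Z/(n\bar\phi^2)$, and
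$$\mathcal K(w)\ge\bar\phi\sqrt{nZ/12}.$$

Consider a forest of shortest paths to $X$, with $\nu$ uniform on $V$. It satisfies $\sum_{u\notin X}F_u\eta_u\le\bar\phi$. Since $\sum_u\eta_u^{-2}=Z$, Hölder's inequality and Lemma 2 with $\alpha=1/3$ give
$$\bar\phi^{2/3}Z^{1/3}\ge\sum_{u\notin X}F_u^{2/3}\ge\frac23\cdot\frac14\sum_{1\le k\le m/4}\Big(\frac n{(4k+1)^d}\Big)^{1/3}\gtrsim n^{1/3}\Sigma.$$
Thus $\bar\phi\sqrt Z\gtrsim\sqrt n\,\Sigma^{3/2}$, and $\mathcal K(w)\gtrsim n\Sigma^{3/2}$. ∎
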